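# $K$-Receiver Wiretap Channel: How Many Encoding Orders Does a Rate Tuple Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian multiple-input multiple-output (MIMO) $K$-receiver wiretap channel, every weighted sum of secrecy rates is maximized by dirty-paper coding in one encoding order. We determine how far this extends from weighted sums to prescribed rate tuples. Suppose that the transmitter has a total power constraint and $J$ time slots, each with one order and one covariance matrix per receiver. We construct high-gain channels with $K+1$ transmit antennas on which this restriction loses a factor approaching $1+\frac{K-1}{JK}$ in rate, whenever $J$ divides $K-1$. Extra power does not reduce this limiting loss. We then prove that no channel loses more. In particular, the worst-case loss without time sharing is exactly $2-1/K$. If only the number $J$ of distinct orders is limited, the worst-case loss over all $K$ is still $1+\Theta(1/J)$. Finally, when the numbers of antennas and receivers are part of the input, it is NP-hard to decide whether a point of the capacity region is achievable in one slot.

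## I. Introduction

In the *multi-receiver wiretap channel*, one transmitter serves $K$ receivers and must hide all $K$ messages from an outside listener. Ekrem and Ulukus [2] found the secrecy capacity region of its Gaussian MIMO version. The region is the convex hull of the rates of secret dirty-paper coding (DPC), taken over all covariance matrices and all $K!$ encoding orders.

Qi, Vaezi, and Poor [1] showed that a weighted sum-rate (WSR) is maximized by encoding in descending order of weight. They summarize this as one order for each point of the region. They also observe that tied weights can produce flat parts of the boundary, which are reached by time sharing. A transmitter that must meet prescribed rates may need a point inside such a part, and the ordering rule does not say how close one order, or a few, can come to it.

Earlier work treats exact achievability. Carathéodory's theorem gives a number of time-sharing slots linear in $K$; see, e.g., [3]. In a multiple access channel (MAC), time sharing can be replaced by splitting the users into $2K-1$ virtual users [4], [5], or by Rimoldi's generalized time sharing [6]. Orders for prescribed rates without secrecy are studied in [7], [8], and [8] proposes a polynomial-time ordering algorithm.

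In this paper, we find the worst-case cost of using few slots. Our contributions are as follows.

- We give a channel on which $J$ slots lose a factor approaching $1+\frac{K-1}{JK}$ at any transmit power, provided $J$ divides $K-1$. With $J$ distinct orders and any number of slots, our lower bound on the loss tends to $1+\frac1{3J+2}$ as $K$ grows.
- We prove that $J$ equal slots achieve every point of the secrecy capacity region to within the factor $1+\frac{K-1}{JK}$, for all $K$, $J$, and antenna numbers. The proof establishes existence and does not give an efficient algorithm.
- We show that $2K-1$ dirty-paper layers achieve every point exactly without time sharing, and that fewer do not suffice in general.
- We prove that deciding achievability in one slot is NP-hard. So, unless P = NP, no polynomial-time ordering algorithm can handle all rate targets without time sharing or splitting.

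To our knowledge, the bounds for $J$ slots are new even for the MIMO broadcast channel (BC) without secrecy.

Several ideas are borrowed. Our example imitates the scheduling instance with one fast and many slow machines, for which Woeginger [9] showed that forbidding preemption on $m$ machines costs a factor $2-1/m$. The rotation of users through slots is in the spirit of [6], McNaughton's wrap-around rule [10], and cyclic orderings of matroids [11]. To handle the eavesdropper, we use channel enhancement [2], [12] to represent boundary points by ordinary MACs.

Section II describes the model. Section III proves the lower bound, and Section IV gives the matching signaling design. Section V treats the single-slot case, and Section VI concludes.

*Notation:* $(\cdot)^\dagger$ is the conjugate transpose, $|\cdot|$ the determinant, and $\succcurlyeq$ the semidefinite order. For numbers or matrices $R_k$, we write $R(U)=\sum_{k\in U}R_k$. A tuple *dominates* another if it is at least as large in each coordinate. Logarithms are natural.

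## II. System Model

### A. $K$-Receiver Wiretap Channel

The transmitter has $n_t$ antennas and average power $P>0$. Receiver $k$ and the eavesdropper observe
$$y_k=H_kx+z_k,\qquad y_e=Gx+z_e,$$
where the noise vectors are standard complex Gaussian. The messages must be jointly secret from the eavesdropper. We denote the secrecy capacity region by $\mathcal C(P)$ and put
$$\psi_k(S)=\log|I+H_kSH_k^\dagger|-\log|I+GSG^\dagger|.$$

A *layered scheme* is a list of layers $(\pi_i,Q_i)$, $i=1,\dots,L$, in encoding order. Here $\pi_i$ is a receiver and $Q_i\succcurlyeq0$. With $S_i=\sum_{j\ge i}Q_j$, the power of the scheme is $\operatorname{tr}S_1$, and layer $i$ has rate
$$\psi_{\pi_i}(S_i)-\psi_{\pi_i}(S_{i+1}).\tag{1}$$
The rate of a receiver is the sum over its layers. A *configuration* is a layered scheme with exactly one layer per receiver. These are the schemes optimized in [1].

Let $\mathcal R_1(P)$ be the compact set of nonnegative tuples dominated by the rates of a configuration of power at most $P$.

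**Proposition 1** ([2]). *$\mathcal C(P)$ is the convex hull of $\mathcal R_1(P)$.*

As in [1], we use the complex forms of results originally stated for real channels. Applying Proposition 1 with duplicated receivers shows that any layered scheme with nonnegative layer rates is achievable.

### B. Time Sharing with $J$ Slots

Each *slot* uses one configuration. Let $\mathcal R_J(P)$ consist of the convex combinations of at most $J$ points of $\mathcal R_1(P)$. Thus the orders, covariance matrices, and slot lengths may all depend on the target rates.

We define $\rho(K,J)$ as the infimum of all $\rho$ such that
$$\mathcal C(P)\subseteq\rho\,\mathcal R_J(P)$$
for every $K$-receiver channel and every $P$.

We define $\rho_{\rm ord}(J)$ in the same way, except that $K$ is arbitrary and each target may use any number of slots with at most $J$ distinct orders.

### C. An Equivalent Form of the Rates

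Let $E=G^\dagger G$, $A_k=H_k^\dagger H_k-E$, and
$$\Omega=\{X\succcurlyeq0: GXG^\dagger\prec I\},\qquad \Phi_A(X)=\log|I+AX|.$$
The following substitution is familiar from the one-receiver case; see, e.g., [13].

**Lemma 1.** *The map $S\mapsto X=S(I+ES)^{-1}$ is a bijection from the positive semidefinite cone onto $\Omega$ that preserves $\succcurlyeq$ in both directions. Moreover:*

1. *$\psi_k(S)=\Phi_{A_k}(X)$.*
2. *$\operatorname{tr}S=p(X)$, where $p$ is convex and $\nabla p\succ0$.*
3. *For Hermitian $A\succcurlyeq-E$, $\Pi\succcurlyeq0$, and $X,X+\Pi\in\Omega$, the increment $\Phi_A(X+\Pi)-\Phi_A(X)$ is nondecreasing in $A$ and nonincreasing in $X$.*

*Proof.* We have $GXG^\dagger=GSG^\dagger(I+GSG^\dagger)^{-1}\prec I$, and the inverse map is
$$S=X(I-EX)^{-1}=X+XG^\dagger(I-GXG^\dagger)^{-1}GX.$$
For invertible matrices, $X^{-1}=S^{-1}+E$. This proves that the order is preserved, and the singular case follows by continuity.

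Claim 1 follows from $I+AX=(I+(A+E)S)(I+ES)^{-1}$. This identity also shows that $|I+AX|>0$ whenever $A\succcurlyeq-E$.

The trace of the displayed expression is convex, by joint convexity of the matrix fractional function. Its gradient is $(I-EX)^{-1}(I-XE)^{-1}\succ0$. This proves claim 2.

The gradient of $\Phi_A$ is the Hermitian matrix $\Gamma_A(X)=(I+AX)^{-1}A$, and
$$d\Gamma=(I+AX)^{-1}\,dA\,(I+XA)^{-1}-\Gamma\,dX\,\Gamma .$$
So $\Gamma$ is nondecreasing in $A$ and nonincreasing in $X$. The increment in claim 3 equals $\int_0^1\operatorname{tr}(\Gamma_A(X+t\Pi)\Pi)\,dt$, which proves that claim. ∎

A layered scheme is therefore a chain $X_1\succcurlyeq\dots\succcurlyeq X_{L+1}=0$ in $\Omega$, with increments $\Pi_i=X_i-X_{i+1}$. To *delete* a layer means to remove its increment and keep the other increments. By Lemma 1, deletion does not raise the power or lower the rate of any other layer.

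## III. Lower Bound

Fix integers $J,m\ge1$ and a number $\sigma\ge2$, and let $K=mJ+1$. Take $n_t=K+1$, with standard basis $e_0,\dots,e_K$. The receivers have one antenna each, and
$$H_k=h_k^\dagger,\qquad h_k=\sigma^{(m+1)/2}e_0+\sigma^{1/2}e_k,\qquad G=I.\tag{2}$$
Thus all receivers hear one strong antenna, and each also hears a weaker antenna of its own.

**Theorem 1.** *The channel (2) has the following properties.*

1. *$\mathcal C(K)$ contains the tuple in which every receiver has rate*
$$\Big(1+\frac mK\Big)\log\sigma-\log2.\tag{3}$$
2. *With $J$ slots, at any power, some receiver has rate at most $\log\sigma+\log12$.*
3. *With any number of slots using at most $J$ distinct orders, at any power, some receiver has rate at most*
$$\Big(1+\frac m{K+\beta}\Big)\log\sigma+\log12,\qquad \beta=\frac{Jm(m-1)/2+m}{m+1}.$$

*Proof.* For part 1, apply Gram–Schmidt to $h_1,\dots,h_K$ to obtain unit vectors $q_k$. Use $Q_k=q_kq_k^\dagger$ in the order $1,\dots,K$. Later layers do not reach receiver $k$. Also $|h_1^\dagger q_1|^2\ge\sigma^{m+1}$, and $|h_k^\dagger q_k|^2\ge\sigma$ for every $k$. The eavesdropper's term in (1) is
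$$\log\big(1+q_k^\dagger(I+S_{k+1})^{-1}q_k\big)\le\log2.\tag{4}$$
Averaging this construction over the $K$ cyclic shifts of the receivers gives (3).

For the other parts, consider any layered scheme. Since $G=I$, we have $X_i\prec I$ at every power. Since $A_k\preccurlyeq h_kh_k^\dagger$, Lemma 1 bounds the rate of layer $i$, sent to receiver $k$, by
$$\log\frac{1+h_k^\dagger X_ih_k}{1+h_k^\dagger X_{i+1}h_k}.\tag{5}$$

Put $a_i=\sigma^{m+1}e_0^\dagger X_ie_0$. This sequence is nonincreasing and at most $\sigma^{m+1}$. The triangle inequality gives
$$\Big|\sqrt{h_k^\dagger X_ih_k}-\sqrt{a_i}\Big|\le\sqrt\sigma .$$
Let $\ell$ be the number of indices with $a_i\ge4\sigma$. Then
$$\begin{aligned}a_i/4&\le1+h_k^\dagger X_ih_k\le3a_i&&(i\le\ell),\\ 1&\le1+h_k^\dagger X_ih_k\le12\sigma&&(i>\ell).\end{aligned}$$
Set $c_i=\log_\sigma(a_i/a_{i+1})$ for $i<\ell$, $c_\ell=\log_\sigma a_\ell$ if $\ell\ge1$, and $c_i=0$ for $i>\ell$. Then $c_i\ge0$ and $\sum_ic_i\le m+1$. From (5) we obtain two bounds.

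- **(a)** Each layer $i\le\ell$ has rate at most $c_i\log\sigma+\log12$.
- **(b)** Each receiver obtains at most $\log\sigma+\log12$ in total from the layers $i>\ell$. This is because, for fixed $k$, the expressions (5) are nonnegative and telescope.

In a configuration, a receiver can therefore exceed $\log\sigma+\log12$ only if its layer has $c_i>1$. At most $m$ layers have this property. Since $K>mJ$, some receiver fails to exceed the bound in all $J$ slots. This proves part 2.

For part 3, let $g_k$ be the smallest number of receivers that precede $k$ in any of the $J$ orders. At most $J$ receivers share a value of $g_k$, so $\sum_kg_k\ge(m+1)\beta$.

In one slot, index the numbers $c_i$ by receiver, and write the rate of receiver $k$ as $r_k\log\sigma+\log12$. Then $r_k\le1+c_k$, and
$$\sum_kr_k\le K+m-\frac1{m+1}\sum_kg_kc_k.\tag{6}$$
For $\ell=0$ this follows from (b). For $\ell\ge1$, (a) and (b) give $\sum_k r_k\le K+m-(\ell-1)$, and $g_k\le\ell-1$ whenever $c_k>0$.

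Now suppose that every $r_k$ has time average at least $1+\zeta$, with $\zeta>0$. Then every $c_k$ has time average at least $\zeta$. Averaging (6) gives $K\zeta\le m-\beta\zeta$, which proves part 3. ∎

*Remark 1.* The theorem also holds for $G=0$ if each slot has power at most $K$ and $\log12$ is replaced by $\log(12K)$. Apply the argument to $X_i=S_i/K$, and note that each true rate exceeds (5) by at most $\log K$.

**Example 1.** Take $K=2$, $J=1$, and $\sigma=10^6$. Time sharing at power 2 gives both receivers more than $20$ nats. No configuration gives both receivers $16.31$ nats, whatever its power.

## IV. Signaling Design with $J$ Slots

We now show that the example is the worst possible.

**Theorem 2.** *For every $K$-receiver channel, every $J\ge1$, and every $R\in\mathcal C(P)$, the tuple*
$$R\Big/\Big(1+\frac{K-1}{JK}\Big)$$
*is achieved by $J$ slots of equal length, each of power at most $P$.*

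The proof passes through ordinary MACs. A *MAC on a set $T$* consists of a noise covariance $D\succ0$ and received covariances $\Delta_k\succcurlyeq0$, $k\in T$. Its function
$$f(U)=\log|D+\Delta(U)|-\log|D|$$
is monotone and submodular. The tuples $R\ge0$ with $R(U)\le f(U)$ for all $U\subseteq T$ form a polymatroid [14].

A set $U$ is *tight* if $R(U)=f(U)$, and a point of the polymatroid is a *base* if $T$ is tight. We use two standard facts: unions of tight sets are tight, and every point of the polymatroid is dominated by a base.

An *arrangement* is an ordered list of *pieces* $t\Delta_k$, $t\ge0$, in which the fractions $t$ of each user add to one. The rate of a piece is
$$\log|D'+t\Delta_k|-\log|D'|,$$
where $D'$ is $D$ plus all earlier pieces. This rate is nondecreasing in $t$ and nonincreasing in $D'$. By telescoping, the users' total rates in any arrangement form a base.

**Lemma 2.** *Suppose that $\mathcal C(P)\ne\{0\}$ and that $R$ maximizes a WSR with positive weights over $\mathcal C(P)$. Group the receivers into classes of equal weight. There is a MAC on each class such that:*

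1. *The restriction of $R$ to each class is a base.*
2. *For any choice of one arrangement per class, there is a layered scheme of power $P$ with one layer for each piece, having the same receiver and the same rate.*

*Proof.* See Appendix A. ∎

The next lemma spreads a base over $J$ slots and splits each user in at most one of them. For $J=1$ it is the vector Gaussian form of the rate-splitting theorem of [4], [5]. The use of a topological argument follows [5].

**Lemma 3.** *Let $R$ be a base of a MAC on $T$, and let $u\in T$. There are $J$ arrangements whose rates average to $R$, with the following properties.*

1. *User $u$ has one piece in each arrangement.*
2. *Every other user has two pieces in one arrangement and one piece in each of the others. The rate of the later of the two pieces is at most the user's rate in each of the other arrangements.*

*Proof.* Take a vector $\xi\in\mathbb R^T$ with $\xi_u=0$. Give the piece $\Delta_u$ the tag $0$. For $k\ne u$, write $\xi_k=b_k+t_k$ with $b_k\in\mathbb Z$ and $0\le t_k<1$. Give $(1-t_k)\Delta_k$ the tag $b_k$, and give $t_k\Delta_k$ the tag $b_k+1$.

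For $j\in\mathbb Z$, arrangement $j$ places a piece with tag $b$ in *round* $\lfloor(b+j)/J\rfloor$. Pieces are listed by round, and by user index within a round. Two pieces of one user in the same round are merged. Arrangements $j$ and $j+J$ coincide.

We first check property 2. User $k\ne u$ has two pieces only in arrangements $j_0$ with $b_k+1+j_0=qJ$ for some integer $q$. Its later piece is then in round $q$. In arrangements $j_0+1,\dots,j_0+J-1$, all of $\Delta_k$ is in round $q$. The rounds of the other users' pieces do not decrease as $j$ grows. Hence the sum of the preceding pieces is no larger than it was for the later piece in arrangement $j_0$. This proves property 2 for every $\xi$.

It remains to choose $\xi$. Let $r(\xi)$ be the average rate tuple over one period. It is continuous in $\xi$, because the fraction of user $k$ with tag $b$ is $\max\{0,1-|\xi_k-b|\}$.

Let $U_s=\{k:\xi_k<s\}$. Since $r(T)=R(T)$,
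$$\sum_k\xi_k(r_k-R_k)=\int_{-\infty}^{\infty}\big(R(U_s)-r(U_s)\big)\,ds .$$
If $s$ is at distance at least $J+1$ from every $\xi_k$, the pieces of $U_s$ come first in every arrangement. Then $r(U_s)=f(U_s)\ge R(U_s)$. The remaining values of $s$ have measure at most $2K(J+1)$. Hence the integral is at most $c=2K(J+1)f(T)$.

For $\eta>0$, consider the continuous vector field
$$\big(r_k(\xi)-R_k-\eta\xi_k\big)_{k\ne u}.$$
Its inner product with $\xi$ is at most $c-\eta\|\xi\|^2$, which is negative on a large sphere. By Brouwer's theorem, the field has a zero. At that zero $\eta\|\xi\|^2\le c$, so $|r_k-R_k|\le\sqrt{c\eta}$ for $k\ne u$.

Let $\eta\to0$. There are finitely many ways to order the pieces, so along a subsequence the orders are fixed and the fractions converge. Both properties pass to the limit. The limiting average is $R_k$ for $k\ne u$, and also for $k=u$ because the totals agree. ∎

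A split user will lose at most a fraction $1/(J+1)$ of its rate, while $u$ loses nothing. The last lemma shares this loss evenly. Put
$$\gamma=1+\frac1J,\qquad \rho=1+\frac{K-1}{JK},$$
so that $\rho-1=(K-1)(\gamma-\rho)$.

**Lemma 4.** *Let $R$ be a base of a MAC on at most $K$ users. There are a base $R'\ge R/\rho$ and a chain $\emptyset=V_0\subset\dots\subset V_s=T$ of sets tight for $R'$, such that each block $V_i\setminus V_{i-1}$ contains at most one user with $R'_k<\gamma R_k/\rho$.*

*Proof.* Number the users so that $R_1\le R_2\le\cdots$, and start from $r=R/\rho$. For $k=1,2,\dots$, raise $r_k$ as far as possible while keeping $r$ in the polymatroid and $r_k\le\gamma R_k/\rho$. Call $k$ *blocked* if it stops below $\gamma R_k/\rho$. At that moment, $k$ belongs to a tight set $U_k$.

We claim that $U_k\subseteq\{1,\dots,k\}$. Suppose instead that $U_k$ contains some $l>k$. For $i\le k$ we have $\rho(r_i-R_i)\le(\gamma-\rho)R_l$, with strict inequality for $i=k$. For $i>k$ we have $\rho(r_i-R_i)=-(\rho-1)R_i$. Hence
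$$\rho\big(r(U_k)-R(U_k)\big)<(K-1)(\gamma-\rho)R_l-(\rho-1)R_l=0.$$
This gives $r(U_k)<R(U_k)\le f(U_k)$, contradicting tightness.

Let $k_1<k_2<\cdots$ be the blocked users, and put $V_i=U_{k_1}\cup\dots\cup U_{k_i}$. By the claim, $k_i$ is the only blocked user in $V_i\setminus V_{i-1}$. Let $R'$ be a base that dominates the final $r$. The sets $V_i$ are tight for $R'$, and we append $T$ to the chain if necessary. ∎

*Proof of Theorem 2.* Assume $\mathcal C(P)\ne\{0\}$. We first reduce to points covered by Lemma 2. For $\eta>0$, let $\tilde R$ minimize $\sum_k\exp((R_k-\tilde R_k)/\eta)$ over $\mathcal C(P)$. Then $\tilde R_k\ge R_k-\eta\log K$. First-order optimality shows that $\tilde R$ maximizes a WSR with positive weights. The tuples achieved by $J$ equal slots form a compact, downward closed set. So it suffices to treat an $R$ that maximizes such a WSR.

Apply Lemma 2, and then apply Lemma 4 to each class. Since the sets $V_i$ are tight, the restriction of $R'$ to $V_i\setminus V_{i-1}$ is a base of the MAC on that block with noise $D+\Delta(V_{i-1})$. Apply Lemma 3 to this MAC. Take $u$ to be the exceptional user of the block if there is one, and any user otherwise.

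For each $j$, concatenate the $j$th arrangements of the blocks in chain order. Lemma 2 turns these into $J$ layered schemes of power $P$ whose rates average to $R'$.

Wherever a receiver has two layers, delete the one with the smaller rate. This leaves $J$ configurations of power at most $P$, and no surviving layer loses rate.

A receiver chosen as $u$ keeps at least $R'_k\ge R_k/\rho$. Any other receiver had $J+1$ layers in total, and by Lemma 3 the deleted layer had the smallest rate among them. It therefore keeps at least $R'_k/\gamma\ge R_k/\rho$. ∎

**Corollary 1.** *If $J$ divides $K-1$, then*
$$\rho(K,J)=1+\frac{K-1}{JK}.$$
*In particular, $\rho(K,1)=2-1/K$ and $\sup_K\rho(K,J)=1+1/J$. Moreover,*
$$1+\frac1{3J+2}\le\rho_{\rm ord}(J)\le1+\frac1J .$$

*Proof.* Theorem 2 gives the upper bounds. For the lower bounds, let $\sigma\to\infty$ in Theorem 1 and use $m/K=(K-1)/(JK)$. For $\rho_{\rm ord}$, also let $m\to\infty$. Then $m/K\to1/J$ and $m/(K+\beta)\to2/(3J)$. ∎

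*Remark 2.* Thus $\Theta(1/\epsilon)$ orders per target are necessary and sufficient to come within a factor $1+\epsilon$ on all channels. For exact achievability, $K$ slots suffice by Carathéodory's theorem applied to a boundary face. Part 3 of Theorem 1, with $m=1$ and large $\sigma$, shows that one point can need $K$ distinct orders.

## V. Single-Slot Case

Without time sharing, the loss in Corollary 1 can be removed by adding layers.

**Corollary 2.** *Every point of $\mathcal C(P)$ is achieved by one layered scheme of power at most $P$, with at most two layers per receiver and at most $2K-1$ layers in total. For each $K\ge2$, there is a channel and a point of its capacity region that $2K-2$ layers do not achieve at any power.*

*Proof.* For the first statement, apply Lemma 3 with $J=1$ to each class of Lemma 2. Then pass to the limit as in Theorem 2.

For the second, take (2) with $J=1$, $m=K-1$, and large $\sigma$. Suppose that $L$ layers achieve (3). By bound (b), every receiver has one of the first $\ell$ layers, so at most $L-K$ layers follow them. Bounds (a) and (b) then limit the sum-rate to $L\log\sigma+L\log12$. The sum-rate required by (3) is $(2K-1)\log\sigma-K\log2$, which is larger if $L\le2K-2$. ∎

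With one layer per receiver, the best order for a WSR is found by sorting. For prescribed rates the problem is hard.

**Theorem 3.** *Given single-antenna receivers with integer channel vectors, $G=I$, and target rates specified by the integers $e^{R_k}$, it is NP-hard to distinguish the following cases:*

- *$R\in\mathcal R_1(K)$;*
- *$R\notin\mathcal R_1(P)$ for every $P$.*

*This holds even under the promise $R\in\mathcal C(K)$. Both $K$ and $n_t$ are part of the input.*

*Proof.* We reduce from 3-Partition [16]. We are given $K=3n$ positive integers $d_k\le B$ with sum $nB$. It is NP-hard to decide whether they form $n$ groups of sum $B$, even when $B$ is bounded by a polynomial in $n$.

Let $v_k=(1,k,\dots,k^{n-1})^T$ and $\nu=\sum_k\|v_k\|^2$. For any set $U$ of $n$ indices, the matrix $\sum_{k\in U}v_kv_k^\dagger$ has determinant at least $1$ and eigenvalues at most $\nu$. Hence
$$\sum_{k\in U}v_kv_k^\dagger\succcurlyeq\nu^{1-n}I.\tag{7}$$
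In particular, if a unit vector $q$ is orthogonal to $n-1$ of the vectors, then $|v_k^\dagger q|^2\ge\nu^{1-n}$ for each of the others. Set $n_t=n$ and
$$\kappa=2K\nu^n,\quad\sigma=\kappa^{4K},\quad h_k=\sigma^{B/2}v_k,\quad R_k=d_k\log\sigma-\log\kappa .$$
The entries of $h_k$ and the numbers $e^{R_k}$ are integers of polynomial length.

*The promise holds.* Lay intervals of lengths $d_k$ end to end and reduce modulo $B$, as in [10]. Each time in $[0,B)$ is covered by $n$ distinct receivers. Serve these receivers with unit-power zero-forcing beams. By (4) and (7), each obtains at least $B\log\sigma-\log\kappa$. Receiver $k$ is served for a fraction $d_k/B$ of the time, so $R\in\mathcal C(K)$.

*A partition gives a configuration.* Lay each group end to end on $(0,B]$, and let $(s_k,t_k]$ be the interval of receiver $k$. Encode in order of nonincreasing $t_k$. Let $q_j$ be a unit vector orthogonal to the vectors of the $n-1$ other receivers whose intervals contain $t_j$. Set $Q_j=\sigma^{t_j-B}q_jq_j^\dagger$. The total power is at most $K$.

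If $j$ is encoded after $k$, then either $t_j\le s_k$ or $v_k^\dagger q_j=0$. So noise plus interference at receiver $k$ is at most $K\nu\sigma^{s_k}$. Its signal power is at least $\nu^{1-n}\sigma^{t_k}$. The eavesdropper's term is at most $\log2$, as in (4), so its rate is at least $R_k$.

*A configuration gives a partition.* Suppose that a configuration of any power achieves $R$, and relabel its order as $1,\dots,K$. By (5), ordinary DPC with covariances $\Pi_k$ achieves $R$ without secrecy. Its power is $\operatorname{tr}X_1<n$. BC–MAC duality [15] then gives uplink powers $\mu_k$, with the same total, such that
$$R_k\le\log\big(1+\mu_kh_k^\dagger D_k^{-1}h_k\big),\qquad D_k=I+\sum_{j<k}\mu_jh_jh_j^\dagger .$$

Put $\delta=\log_\sigma\kappa=1/(4K)$ and $t_k=B+\log_\sigma\mu_k\le B+\delta$. Let $s_k=0$ for $k\le n$. For $k>n$, let $s_k$ be the maximum of $0$ and the $n$th largest of $t_1,\dots,t_{k-1}$. By (7), $D_k\succcurlyeq\nu^{1-n}\sigma^{s_k}I$, so
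$$\sigma^{d_k}/\kappa\le1+\nu^n\sigma^{t_k-s_k}.$$
The left side is at least $2$, and it follows that $t_k-s_k\ge d_k-2\delta$.

No point $\tau$ lies in $n+1$ of the intervals $(s_k,t_k]$, since the one with the largest index would have $s_k\ge\tau$. Greedy coloring by left endpoint therefore splits the intervals into $n$ families of disjoint intervals. In each family,
$$\sum d_k\le B+\delta+2K\delta<B+1.$$
These $n$ sums are integers with total $nB$, so each equals $B$. ∎

## VI. Conclusions

One encoding order maximizes any given WSR of the Gaussian MIMO $K$-receiver wiretap channel, but a single slot guarantees only the fraction $K/(2K-1)$ of a prescribed rate tuple. With $J$ slots the loss is at most $1+\frac{K-1}{JK}$, and this is exact when $J$ divides $K-1$. By Remark 1, the same exact value holds without an eavesdropper. Our lower bounds use high gains and a number of antennas that grows with $K$. The worst-case loss for a fixed number of antennas, and the exact value of $\rho_{\rm ord}(J)$, are not determined here.

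## Appendix A: Proof of Lemma 2

We use the following consequence of the capacity theorem for the degraded MIMO-BC.

**Proposition 2** ([12]). *Consider the BC $y_k=x+z_k$ without secrecy, with noise covariances $N_1\succcurlyeq\dots\succcurlyeq N_K\succ0$. Any DPC rate tuple with total input covariance $Y$, in any order, is dominated by a convex combination of DPC rate tuples for the order $1,\dots,K$ with total covariance at most $Y$.*

Number the receivers so that the weights satisfy $w_1\ge\dots\ge w_K>0$. Steps 1 and 2 carry out channel enhancement in the coordinates of Lemma 1. They recover the ordering rule of [1], together with the uniqueness statement that Steps 3 and 4 need.

**Step 1: an enhanced channel.** Let the increments $\Pi_k$, with $X_k=\sum_{j\ge k}\Pi_j$, maximize the WSR for the order $1,\dots,K$ subject to $p(X_1)\le P$. Call the maximum $W$. Since $\mathcal C(P)\neq\{0\}$, some configuration has a layer of positive rate. Deleting its other layers shows that $W>0$.

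The feasible set is convex and has a strictly feasible point, so the Karush–Kuhn–Tucker conditions are necessary. Write $\Gamma_k=\Gamma_{A_k}$. The conditions give $\lambda\ge0$ with $\lambda(p(X_1)-P)=0$, and matrices $Z_k\succcurlyeq0$ with $Z_k\Pi_k=0$. They can be written as
$$\begin{aligned}\Lambda_1&=\lambda\nabla p(X_1),\\ \Lambda_k&=w_k\Gamma_k(X_k)+Z_k,\\ \Lambda_{k+1}&=w_k\Gamma_k(X_{k+1})+Z_k,\end{aligned}\tag{8}$$
where the first and third lines define $\Lambda_1,\dots,\Lambda_{K+1}$ and the second expresses stationarity in $\Pi_k$.

Since $\Gamma_k$ is nonincreasing, $\Lambda_{k+1}\succcurlyeq\Lambda_k$. The identity $\Gamma_k(X_{k+1})-\Gamma_k(X_k)=\Gamma_k(X_{k+1})\Pi_k\Gamma_k(X_k)$, together with $Z_k\Pi_k=0$, gives
$$\Lambda_{k+1}-\Lambda_k=\Lambda_{k+1}\Pi_k\Lambda_k/w_k.\tag{9}$$
Likewise, layer $k$ has rate
$$\log|I+\Gamma_k(X_{k+1})\Pi_k|=\log|I+\Lambda_{k+1}\Pi_k/w_k|.\tag{10}$$

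If $\lambda=0$, then (9) makes every $\Lambda_k$ zero and (10) gives $W=0$. Hence $\lambda>0$, $p(X_1)=P$, and every $\Lambda_k$ is positive definite. Now (9) reads $\Lambda_k^{-1}-\Lambda_{k+1}^{-1}=\Pi_k/w_k$, so we may define
$$N_k=w_k\Lambda_k^{-1}-X_k=w_k\Lambda_{k+1}^{-1}-X_{k+1}.$$
Then $N_K\succ0$, and
$$N_{k-1}-N_k=(w_{k-1}-w_k)\Lambda_k^{-1}\succcurlyeq0.\tag{11}$$
Thus the $N_k$ are positive definite and are constant on each class.

We claim that $M_k=N_k^{-1}$ satisfies $M_k\succcurlyeq A_k$. Put $X=X_{k+1}$ and $\Theta_s=\Gamma_k(X)+sZ_k/w_k$ for $0\le s\le1$. By (8), $\Theta_s\preccurlyeq\Theta_1=(N_k+X)^{-1}$. So $X^{1/2}\Theta_sX^{1/2}\prec I$, and $I-\Theta_sX$ is invertible. The matrix $(I-\Theta_sX)^{-1}\Theta_s$ equals $A_k$ at $s=0$ and $M_k$ at $s=1$. Its derivative is
$$(I-\Theta_sX)^{-1}(Z_k/w_k)(I-X\Theta_s)^{-1}\succcurlyeq0,$$
which proves the claim.

Call the increment of $\Phi_{M_k}$ over a layer of receiver $k$ its *enhanced rate*. This is the DPC rate in the channel of Proposition 2. By Lemma 1, it is at least the secrecy rate of the layer. Call the layer *exact* if the two rates agree. By (10), all layers of our maximizer are exact.

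**Step 2: optimality and uniqueness.** Consider a configuration of power at most $P$ in any descending order of weight, with chain $X'_1\succcurlyeq\dots\succcurlyeq X'_K$. Its enhanced WSR is
$$\begin{aligned}&w_1\log|N_1+X'_1|-w_K\log|N_K|\\&\quad+\sum_{k=2}^K\big(w_k\log|N_k+X'_k|-w_{k-1}\log|N_{k-1}+X'_k|\big).\end{aligned}\tag{12}$$
The first term is strictly concave, with gradient $\lambda\nabla p(X_1)$ at $X_1$. Since $p$ is convex and $p(X'_1)\le p(X_1)$, this term has its unique maximum at $X'_1=X_1$.

A summand with $w_k=w_{k-1}$ vanishes. Otherwise, put $\theta=w_k/w_{k-1}$ and $Y=(N_k+X'_k)/w_k$. By (11), the summand equals a constant plus
$$w_{k-1}\big(\theta\log|Y|-\log|\theta Y+(1-\theta)\Lambda_k^{-1}|\big).$$
By strict concavity of $\log|\cdot|$, this has its unique maximum at $Y=\Lambda_k^{-1}$, that is, at $X'_k=X_k$.

Hence (12) is at most $W$. By Proposition 2 and the monotonicity of $p$, the same bound holds in every order. So $W$ is the maximum WSR over $\mathcal C(P)$.

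Call a configuration *optimal* if it has power at most $P$, a descending order, and WSR equal to $W$. We have shown that all optimal configurations have the same matrices $X_k$ at the boundaries of the classes, and that all their layers are exact.

**Step 3: exactness is a linear condition.** Fix a class, with common matrices $N$ and $M=N^{-1}$. For $k$ in this class, put $C_k=M-A_k\succcurlyeq0$. Since $X(I+MX)^{-1}=N-N(N+X)^{-1}N$, we have
$$|I+A_kX|=|I+MX|\,|F_k(X)|,$$
where
$$F_k(X)=I-C_k^{1/2}\big(N-N(N+X)^{-1}N\big)C_k^{1/2}.$$
The Hermitian matrix $F_k(X)$ is nonsingular on the convex set $\Omega$, and $F_k(0)=I$. It is therefore positive definite on $\Omega$.

For a layer from $X$ to $X+\Pi$, define
$$\Delta=(N+X)^{-1}-(N+X+\Pi)^{-1}\succcurlyeq0.\tag{13}$$
Then $F_k(X)-F_k(X+\Pi)=C_k^{1/2}N\Delta NC_k^{1/2}\succcurlyeq0$. So the layer is exact if and only if
$$C_k^{1/2}N\Delta NC_k^{1/2}=0.\tag{14}$$
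This condition is linear in $\Delta$ and does not involve the position of the layer. An exact layer has rate $\log|D'+\Delta|-\log|D'|$, where $D'=(N+X+\Pi)^{-1}$.

**Step 4: averaging.** We first show that $R$ is a convex combination of the rate tuples of optimal configurations. Fix $v\in\mathbb R^K$. For small $\epsilon>0$, apply Steps 1 and 2 to the weights $w+\epsilon v$. This gives a configuration whose order is also descending for $w$ and whose rates satisfy
$$(w+\epsilon v)\cdot r^\epsilon\ge(w+\epsilon v)\cdot R.$$
Since $w\cdot r^\epsilon\le W=w\cdot R$, we get $v\cdot r^\epsilon\ge v\cdot R$. A limit point as $\epsilon\to0$ is an optimal configuration with $v\cdot r\ge v\cdot R$. The optimal rate tuples form a compact set and $v$ is arbitrary, so the assertion follows by separation.

Write $R=\sum_i\alpha_ir^{(i)}$ accordingly. Fix a class, and let $X^+\succcurlyeq X^-$ be its two boundary matrices, which are common to all optimal configurations. Put $D=(N+X^+)^{-1}$.

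Configuration $i$ gives matrices $\Delta_k^{(i)}$ through (13). They satisfy (14), and their sum over the class is $(N+X^-)^{-1}-D$. On this class, $r^{(i)}$ is the rate tuple of an arrangement of the MAC $(D,\Delta^{(i)})$, and so it is a base of that MAC.

Set $\Delta_k=\sum_i\alpha_i\Delta_k^{(i)}$. These matrices also satisfy (14) and have the same sum. Concavity of $\log|\cdot|$ gives
$$R(U)\le\log|D+\Delta(U)|-\log|D|$$
for every subset $U$ of the class, with equality for the whole class. This proves part 1.

Finally, take any arrangement of the MAC $(D,\Delta)$. Its partial sums $D'$ increase from $D$ to $(N+X^-)^{-1}$. The matrices $(D')^{-1}-N$ therefore decrease from $X^+$ to $X^-$. Joining these chains over the classes gives a layered scheme of power $p(X_1)=P$. Every piece satisfies (14), so its layer is exact and has the rate of the piece. This proves part 2. ∎
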